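# Efficient Estimation of the Slope Process in Semi-functional Partial Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semi-functional partial linear quantile model on a compact set of levels, which may be a single point or an interval. The nonparametric component is $\alpha$-Hölder on a set of curves of covering dimension $\nu<2\alpha$. The scalar covariates are bounded and nondegenerate given the curve, and the conditional density is bounded above and below near the quantiles considered.

When this density is Lipschitz, we construct a root-$n$ estimator of the slope process with a Gaussian process limit. For $\alpha\le1$ it attains the efficiency bound of the joint model. Its variance never exceeds the single-level efficiency bound or the variance in Ding, Lu, Zhang and Zhang (2018), and on an interval of levels it can be smaller by an arbitrarily large factor.

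When instead the slope has smoothness $r>(2\alpha+\nu)/(2\alpha-\nu)$ on an interval of levels, a second estimator is asymptotically normal at almost every level, without continuity of the density. Uniform root-$n$ consistency is in general impossible if $\nu>2\alpha$ or, without smoothness of the density, if $1\le r<1+\nu/(2\alpha)$.

**Key words and phrases:** *Functional data analysis; Partial linear; Quantile process; Semiparametric efficiency.*

**AMS Subject Classifications:** *Primary 62G05, Secondary 62G20.*

**Short title:** *Semi-functional Quantile Slope Process*

## 1 Introduction

Semi-functional partial linear regression, introduced by Aneiros-Pérez and Vieu (2006), combines a linear effect of a vector $Z$ with a nonparametric effect of a curve $X$. Ding et al. (2018) proposed its quantile version. Their main theorem states that, at one fixed level $\tau$, a three-stage kernel estimator of the slope $\beta_\tau$ is root-$n$ asymptotically normal. It assumes small-ball probabilities of the same order at all curves, design moments that are continuous in the curve, and an error density with a bounded derivative. Their application, like most, fits the model at many levels and interprets the function $\tau\mapsto\beta_\tau$. This calls for a joint limit theory, and it raises the question of what is gained when the model holds at several levels.

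The closest earlier results concern Euclidean covariates. Lee (2003) derived and attained the efficiency bound for the partially linear model at one level. Chao et al. (2017) proved weak convergence of the slope process for series estimators fitted level by level. For linear quantile regression, Chen et al. (2017) showed that pooling levels lowers the variance. They derived the efficient scores and attained the bound for finitely many levels, and Wang et al. (to appear) treat the linear model at all levels. These two papers have no nonparametric covariate, so the conditional density is determined by the derivative of the coefficient vector. Zhang et al. (2026) use higher-order influence functions to weaken smoothness conditions for the related problem of quantile treatment effects.

This paper improves the theorem of Ding et al. (2018) in two directions. Throughout, $m_\tau$ is $\alpha$-Hölder, the curves have covering dimension $\nu<2\alpha$, and $Z$ and the conditional density satisfy the bounds stated in Section 3.

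First, for a Lipschitz density, we prove a functional limit theorem over any compact set of levels. For $\alpha\le1$ the covariance is the smallest possible for regular estimators, and it can be arbitrarily far below Lee's bound. We need no small-ball condition, and no continuity in $X$ of the conditional law of $Z$ or of the error.

Second, on an interval of levels, smoothness of the density can be replaced by smoothness of the finite-dimensional function $\tau\mapsto\beta_\tau$. Lower bounds show that the two smoothness conditions cannot both be dropped, and that the range $\nu<2\alpha$ is sharp up to its endpoint.

Several of our devices are borrowed.

- Bias correction at several resolutions comes from Robins et al. (2008), and the use of separate folds for separate nuisance estimates from Newey and Robins (2018).
- Efficiency through a growing, regularized family of moments goes back to Chamberlain (1987) and Carrasco and Florens (2000).
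- The pseudo-response of Section 2.4 localizes orthogonal scores for integrated quantiles (Barendse, 2020; Chetverikov et al., 2022). We combine it with differencing (Yatchew, 1997).
- The lower bounds use the mixture method of Robins et al. (2009) and moment matching (Lepski et al., 1999).

Section 2 gives the model and the estimators, and Section 3 the theorems. Section 4 quantifies the gain in an example. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Model

Let $(\mathcal F,d)$ be a semi-metric space with its Borel $\sigma$-field; $d$ satisfies the triangle inequality but need not separate points. The curve $X$ lies in a given set $S_{\mathcal F}\subset\mathcal F$. Let $Z\in\mathbb R^p$ and $W=(X,Z)$.

We assume that the conditional distribution function $F(\cdot|W)$ of $Y$ is continuous, and write $Q_u(W)$ for its $u$-quantile. Then $U=F(Y|W)$ is uniform and independent of $W$, and $Y=Q_U(W)$ almost surely. For a nonempty compact set $\mathcal T\subset(0,1)$, the model is

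$$Q_\tau(W)=m_\tau(X)+Z^\top\beta_\tau,\qquad \tau\in\mathcal T. \tag{1}$$

The case $\mathcal T=\{\tau\}$ is the model of Ding et al. (2018). We observe $n$ independent copies of $(Y,W)$. Put $e_u=\tau'-\mathbf 1\{U\le \tau'\}$ at $\tau'=u$, that is, $e_u=u-\mathbf 1\{U\le u\}$, and $\rho_u(s)=s(u-\mathbf 1\{s<0\})$.

### 2.2 Estimation

**Blocks.** Take radii $h_1\le\dots\le h_L$ and integers $T_1,\dots,T_L$, each dividing the next. Fix a minimal $h_l$-net of $S_{\mathcal F}$ for each $l$. Let $c_1(x)$ be the point of the first net nearest to $x$, and $c_l(x)$ the point of the $l$th net nearest to $c_{l-1}(x)$, with ties broken by a fixed order. The fibres of $c_l$ are called $l$-cells. They are nested and have diameter at most $2Lh_l$.

In each 1-cell, group the observations in index order into *leaves* (1-blocks) of size $T_1$ and discard the remainder. Successively, in each $l$-cell, group the $(l-1)$-blocks into $l$-blocks of $T_l$ observations and discard the remainder. The result depends only on the *labels* $c_1(X_i)$. We write $A$ for a leaf, $B$ for an $L$-block, and $G$ for the number of $L$-blocks.

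For the main estimator we use integers $k,L$ and set

$$J=2L+3,\qquad T_l=Jk^{2l},\qquad h_l^\alpha=k^{l-2L}.$$

Each $B$ has $N=k^{2L-2}$ leaves. Split every leaf into $J$ folds of size $k^2$. Let $\operatorname{av}_{A,j}$ be the average over fold $j$ of $A$, let $\operatorname{av}_{B,j}=N^{-1}\sum_{A\subset B}\operatorname{av}_{A,j}$, and let $\operatorname{av}_B$ be the average over all of $B$.

**First stage.** Fix $\tau$ and $B$. Let $(\tilde m,\tilde\beta)$ minimize $\operatorname{av}_{B,1}\rho_\tau(Y_i-m-Z_i^\top\beta)$, and put $R_i=Y_i-\tilde m-Z_i^\top\tilde\beta$. Define

$$K_0=0,\qquad K_l(s)=\tfrac12k^l\,\mathbf 1\{|s|\le k^{-l}\},\qquad \hat f_A=\max\{n^{-1},\operatorname{av}_{A,2}K_1(R_i)\}.$$

**Second stage.** For $v\in\mathbb R^N$, indexed by the leaves of $B$, let $\Pi_lv$ replace each entry by the average over its $l$-block. For $b\in\mathbb R^p$ and $i\in A$, put

$$\xi_i(b,v)=\tau-\mathbf 1\{R_i\le0\}-K_L(R_i)Z_i^\top(b-\tilde\beta)-\sum_{l=1}^L(K_l-K_{l-1})(R_i)\,(\Pi_lv)_A. \tag{2}$$

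Wide kernels thus act on the fine variation of $v$, and narrow kernels only on its coarse averages. Starting from $v^{(2)}=0$, compute

$$v_A^{(j)}=v_A^{(j-1)}+\hat f_A^{-1}\operatorname{av}_{A,j}\xi_i(b,v^{(j-1)}),\qquad j=3,\dots,J-1. \tag{3}$$

For a bounded function $a(W)$, the *output* is $\operatorname{av}_{B,J}\,a(W_i)\xi_i(b,v^{(J-1)})$.

Repeat both stages for the $J$ cyclic shifts of the fold numbers, and let $S_{B\tau}(a,b)$ be the mean of the outputs. Put $S_\tau=G^{-1}\sum_BS_{B\tau}$. This is affine in $b$; denote its derivative by $-\hat D_\tau(a)$. Vector-valued $a$ are treated coordinatewise. Let $\check\beta_\tau$ solve $S_\tau(Z,b)=0$. Estimators are set to zero when a required inverse does not exist.

**Third stage.** Let $(a_j,t_j)_{j\ge1}$ enumerate $\mathcal A\times\mathcal T_0$. Here $\mathcal T_0$ is countable and dense in $\mathcal T$, and $\mathcal A$ consists of the indicators of a countable algebra generating the Borel sets of $S_{\mathcal F}\times\mathbb R^p$. For an integer $q$, define

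$$\hat\varphi_{B\tau}=\hat D_\tau(Z)^{-1}S_{B\tau}(Z,\check\beta_\tau),\qquad \hat\chi_B=\big(S_{Bt_j}(a_j,\check\beta_{t_j})-\hat D_{t_j}(a_j)\hat\varphi_{Bt_j}\big)_{j\le q},$$

$$\hat C_\tau=\Big(\frac{T_L}G\sum_B\hat\varphi_{B\tau}\hat\chi_B^\top\Big)\Big(\frac{T_L}G\sum_B\hat\chi_B\hat\chi_B^\top+q^{-1}I\Big)^{-1}.$$

The final estimator and its covariance estimator are

$$\hat\beta_\tau=\check\beta_\tau-\hat C_\tau\,\frac1G\sum_B\hat\chi_B,\qquad \hat\Sigma(\tau,t)=\frac{T_L}G\sum_B(\hat\varphi_{B\tau}-\hat C_\tau\hat\chi_B)(\hat\varphi_{Bt}-\hat C_t\hat\chi_B)^\top. \tag{4}$$

We compute them on a maximal $1/n$-separated grid $\mathcal T_n\subset\mathcal T$, and use the nearest grid point at other levels.

### 2.3 Tuning parameters selection

With $\alpha$ and $\nu<2\alpha$ as in Section 3, fix an integer $L$ such that $L(2-\nu/\alpha)\ge5$. In particular $L\ge3$. Take

$$k=\lceil n^{1/(4L-4)}\rceil,\qquad q=\lceil\log n\rceil.$$

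These choices use no feature of the distribution other than $\alpha$ and $\nu$.

### 2.4 Extension to rough densities

Suppose that $\tau$ is interior to an interval $\mathcal T$, and that the slope has smoothness $r>(2\alpha+\nu)/(2\alpha-\nu)$. Put $\delta_0=(\log n/n)^{\alpha/(2\alpha+\nu)}$. Form blocks with two levels, taking

$$T_1=\lceil\log n\rceil,\qquad h_1^\nu=T_1^2/n,\qquad h_2^\alpha=\delta_0,$$

and $T_2\asymp\delta_0^{-2}$ a multiple of $2T_1$.

Split the leaves of each 2-block into two equal halves. On each half, run linear quantile regression of $Y$ on $(1,Z)$ at all levels in $\mathcal T_n$. Let $\tilde Q_{iu}$ be the fitted value at $Z_i$ from the half not containing $i$, at the grid level nearest to $u$.

Choose a smooth $\omega$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Put

$$\omega_n(u)=n^\mu\omega\{n^\mu(u-\tau)\},\qquad \frac1{2r}<\mu<\frac{2\alpha-\nu}{2(2\alpha+\nu)}.$$

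Let $Z_i^c$ be $Z_i$ minus its leaf average. With sums over the retained observations, define

$$\tilde Y_i=Y_i+\int\omega_n'(u)\rho_u(Y_i-\tilde Q_{iu})\,du,\qquad \hat\beta_\tau^\sharp=\Big(\sum_iZ_i^cZ_i^{c\top}\Big)^{-1}\sum_iZ_i^c\tilde Y_i. \tag{5}$$

## 3 Asymptotic properties

Fix $0<u_0<u_1<1$ with $\mathcal T\subset(u_0,u_1)$. In the following conditions, $c,C,\alpha,\nu$ are positive constants.

- (H1) For $0<h\le1$, the set $S_{\mathcal F}$ has an $h$-net with at most $Ch^{-\nu}$ points.
- (H2) $|m_\tau(x)-m_\tau(x')|\le Cd(x,x')^\alpha$ for $\tau\in\mathcal T$ and $x,x'\in S_{\mathcal F}$.
- (H3) $|Z|\le C$ and $\operatorname{Var}(Z|X)\succeq cI$.
- (H4) On $[Q_{u_0}(W),Q_{u_1}(W)]$, $F(\cdot|W)$ has a density with $c\le f(\cdot|W)\le C$.
- (H5) On that interval, $f(\cdot|W)$ is Lipschitz with constant $C$.
- (H6) $\mathcal T$ is an interval, $r\ge1$, and $u\mapsto\beta_u$ has $\lceil r\rceil-1$ derivatives, the last being Hölder of order $r+1-\lceil r\rceil$ with constant $C$.

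**Remark 1.** Take $\mathcal T=\{\tau\}$. If the small-ball function of Ding et al. (2018) satisfies $\phi(h)\ge ch^\nu$, their conditions imply (H1)–(H5); (H1) follows by packing. Their two bandwidth conditions multiply to give $h_0^{2\alpha}/\phi(h_0)\to0$. For $\phi(h)\asymp h^\nu$ this is exactly $\nu<2\alpha$. We do not cover the borderline case in which the ratio tends to zero but not at a power rate. Our proofs do not use their theorem.

Write $f_u=f(Q_u(W)|W)$, and for $a\in L^2(W)$ put

$$w_\tau(a)=a-\frac{E(af_\tau|X)}{E(f_\tau|X)},\qquad D_\tau(a)=E\{f_\tau w_\tau(a)Z^\top\},\qquad \varphi_\tau=D_\tau(Z)^{-1}w_\tau(Z)e_\tau. \tag{6}$$

Let $\mathcal N$ be the closed linear span in $L^2$ of

$$\{we_t:\ t\in\mathcal T,\ w\in L^2(W),\ E(wf_t|X)=0,\ E(wf_tZ)=0\}.$$

Let $\varphi^*_\tau$ be $\varphi_\tau$ minus its coordinatewise projection on $\mathcal N$, and put $\Sigma(\tau,t)=E(\varphi_\tau^*\varphi_t^{*\top})$.

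**Theorem 1.** *Assume (1), (H1)–(H5) and $\nu<2\alpha$. Then*

$$\sqrt n(\hat\beta_\cdot-\beta_\cdot)\xrightarrow{\mathcal L}\mathbb G\quad\text{in }\ell^\infty(\mathcal T)^p,$$

*where $\mathbb G$ is a centred Gaussian process with continuous paths and covariance $\Sigma$. Each $\hat\beta_\tau$ is asymptotically linear with influence function $\varphi_\tau^*$, and $\sup_{\tau,t\in\mathcal T}|\hat\Sigma(\tau,t)-\Sigma(\tau,t)|\to0$ in probability.*

The single-level bound of Lee (2003) is

$$V_\tau=\tau(1-\tau)\{E(f_\tau^2Z^\circ Z^{\circ\top})\}^{-1},\qquad Z^\circ=Z-\frac{E(f_\tau^2Z|X)}{E(f_\tau^2|X)}.$$

The covariance in Theorem 1 of Ding et al. (2018) is $\tau(1-\tau)\mathbf M_\tau^{-1}\mathbf N_\tau\mathbf M_\tau^{-1}$. Here $\mathbf M_\tau=E(f_\tau ZZ^\top)$, $\mathbf N_\tau=E\{(Z-\mathbf A_\tau)(Z-\mathbf A_\tau)^\top\}$ and, with $Z^*=(1,Z^\top)^\top$,

$$\mathbf A_\tau=E(f_\tau Z|X)\,(1,0^\top)\,\{E(f_\tau Z^*Z^{*\top}|X)\}^{-1}Z^*.$$

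**Theorem 2.** *Under the conditions of Theorem 1:*

*(i) For every $\tau\in\mathcal T$,*
$$\Sigma(\tau,\tau)\preceq V_\tau\preceq\tau(1-\tau)\mathbf M_\tau^{-1}\mathbf N_\tau\mathbf M_\tau^{-1}.$$
*The first relation is an equality if $f_t/f_\tau$ is nonrandom for each $t\in\mathcal T$.*

*(ii) If $\alpha\le1$, then $\hat\beta$ is efficient in the following sense. There is a family of submodels satisfying (1) and (H1)–(H5), possibly with other constants, along which $\hat\beta$ is regular. The limit law of any estimator of $(\beta_{\tau_1},\dots,\beta_{\tau_j})$ that is regular along them is the law of $(\mathbb G(\tau_1),\dots,\mathbb G(\tau_j))$ convolved with some probability law.*

The next theorem does not assume (H5). Put $\tilde Z=Z-E(Z|X)$ and $\Omega=E(\tilde Z\tilde Z^\top)$. Dots denote derivatives in the level.

**Theorem 3.** *Assume (1), (H1)–(H4) and (H6), with $\nu<2\alpha$ and $r>(2\alpha+\nu)/(2\alpha-\nu)$. Let $\tau$ be interior to $\mathcal T$. Then $\hat\beta^\sharp_\tau-\beta_\tau=O_p(n^{-1/2})$, uniformly over the laws satisfying these conditions with given constants. If $\dot Q_\tau(W)$ exists almost surely, then*

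$$\sqrt n(\hat\beta^\sharp_\tau-\beta_\tau)\xrightarrow{\mathcal L}N\big(0,\ \tau(1-\tau)\,\Omega^{-1}E(\dot Q_\tau^2\tilde Z\tilde Z^\top)\,\Omega^{-1}\big).$$

*This last condition holds for almost every $\tau$, and whenever $f(\cdot|W)$ is almost surely continuous at $Q_\tau(W)$.*

**Theorem 4.** *Let $\mathcal T$ be a nondegenerate interval, $\tau\in\mathcal T$ and $p=1$. There are a compact metric space $S_{\mathcal F}$ and constants $c,C$ such that no estimator of $\beta_\tau$ is root-$n$ consistent uniformly over the laws satisfying (1) and*

*(i) (H1)–(H6), if $\nu>2\alpha$ and $r\ge1$;*

*(ii) (H1)–(H4) and (H6), if $1\le r<1+\nu/(2\alpha)$.*

**Remark 2.** By (H3) and (H4), $\beta_\tau-\beta_t=\Omega^{-1}E\{\tilde Z(Q_\tau-Q_t)\}=O(|\tau-t|)$. So on an interval (H6) always holds with $r=1$. Theorem 4(ii) therefore shows that (H1)–(H4) alone do not guarantee uniform root-$n$ consistency for any $\nu>0$.

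## 4 An example

Suppose that $\tau$ is not isolated in $\mathcal T$, and pick $t\in\mathcal T\setminus\{\tau\}$. Let $Z$ be uniform on $\{-1,0,1\}$ and independent of $X$. Put $Q_u=u+Z\beta_u$, where $\beta$ is smooth, $0\le\dot\beta\le1/2$, $\dot\beta_\tau=0$ and $\dot\beta_t=1/2$. Then (H2)–(H5) hold, $f_\tau=1$, and $f_t$ takes the values $(2,1,2/3)$ at $Z=(-1,0,1)$.

Let $w(Z)$ take the values $\frac32(1,-4,3)$. Direct calculation gives

$$Ew=0,\qquad E(wZ)=1,\qquad E(wf_t)=E(wf_tZ)=0,\qquad Ew^2=19.5.$$

Hence $w(e_\tau-e_t)-\varphi_\tau\in\mathcal N$, and

$$\Sigma(\tau,\tau)\le19.5\,|t-\tau|,\qquad\text{whereas}\qquad V_\tau=\tfrac32\tau(1-\tau).$$

The ratio is arbitrarily small when $t$ is close to $\tau$. The constant in (H5) grows along this family of laws.

## 5 Concluding remarks

Imposing the model at several levels can reduce the variance without limit, and a smooth slope process removes the need for a smooth density. Two questions remain open here. We do not treat the endpoint $\nu=2\alpha$. For rough densities, we locate the critical smoothness of the slope only between $1+\nu/(2\alpha)$ and $1+2\nu/(2\alpha-\nu)$, and we do not claim that (5) is efficient.

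The results are asymptotic. The tuning in Section 2.3 was chosen to simplify the proofs, and we make no claim about small samples.

## 6 Appendix

Constants may change from line to line, and $n$ is large. Write $V=\tilde O(a_n)$ if, for some $C$, $P(|V|>a_n\log^Cn)=O(n^{-K})$ for every $K$, uniformly in the indices involved. Such bounds are preserved under maxima over polynomially many indices. Truncation and Hoeffding's inequality give the following fact.

**(F)** If $V_1,\dots,V_G$ are independent, bounded by a fixed power of $n$, and $\tilde O(a_n)$ with $a_n\ge1/n$, then $G^{-1}\sum_j(V_j-EV_j)=\tilde O(a_nG^{-1/2})$.

Let $\mathbb P_n$ denote the full sample average and $E_n=E\{\cdot\,|c_1(X)\}$. Let $E_A$ be the value of $E_n$ on the cell of leaf $A$. Given all labels, the observations are independent, and those in $A$ have expectation $E_A$. Since the cells shrink and bounded Lipschitz functions are dense in $L^2(X)$,

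$$E_ng\to E(g|X)\quad\text{in }L^2\text{ for each }g\in L^2. \tag{7}$$

Blocking discards at most $C\sum_lT_lh_l^{-\nu}$ observations. In Section 2.4 this is $O(n/\log n)$. In Section 2.2 it is $O(k^{L(2+\nu/\alpha)})=O(n/k)$. For the latter construction put

$$\delta=k^{-L},\qquad \kappa=k^{1-2L}\asymp n^{-1/2}k^{-1}.$$

Then $\delta^2\le\kappa$, $n^{-1/2}=O(\delta/k)$ and $G\asymp n\delta^2\ge ck^2$.

Define $w_{n\tau}$, $D_{n\tau}$ and $\varphi_{n\tau}$ as in (6), with $E_n$ in place of $E(\cdot|X)$. By (H3) and (H4), $D_{n\tau}(Z)=E\{f_\tau w_{n\tau}(Z)w_{n\tau}(Z)^\top\}\succeq cI$, and likewise $D_\tau(Z)\succeq cI$.

**Lemma A.1.** *Assume (H2)–(H4) and condition on the labels. Take $T\ge n^c$ observations, selected using only the labels, whose 1-cells lie in a set $S'\subset S_{\mathcal F}$ with $(\operatorname{diam}S')^\alpha\le CT^{-1/2}$. Their linear quantile regression at $\tau\in\mathcal T$ satisfies*

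$$\sup_{x\in S'}|\tilde m-m_\tau(x)|+|\tilde\beta-\beta_\tau|=\tilde O(T^{-1/2}).$$

**Proof.** Fix $x\in S'$ and put $y_i=m_\tau(x)+Z_i^\top\beta_\tau$. Consider the convex function

$$\ell(\theta)=T^{-1}\sum_i\{\rho_\tau(Y_i-y_i-Z_i^{*\top}\theta)-\rho_\tau(Y_i-y_i)\}.$$

Given $W_i$, the $i$th summand has mean $\int_{y_i}^{y_i+Z_i^{*\top}\theta}\{F(y|W_i)-\tau\}\,dy$. Moreover $|F(y_i|W_i)-\tau|\le CT^{-1/2}$ and $E_n(Z^*Z^{*\top})\succeq cI$. On the sphere $|\theta|=s:=T^{-1/2}\log^2n$, it follows that $E\ell(\theta)\ge cs^2-CsT^{-1/2}$.

Symmetrization and contraction give $E\sup_{|\theta|\le s}|\ell-E\ell|\le CsT^{-1/2}$. By the bounded differences inequality, this supremum is at most $CsT^{-1/2}\log n$ outside an event of probability $e^{-c\log^2n}$. Then $\ell>0$ on the sphere. Since $\ell(0)=0$, convexity puts every minimizer inside it. ∎

**Lemma A.2.** *Under the conditions of Theorem 1, put $D_{B\tau}(a)=N^{-1}\sum_{A\subset B}E_A\{f_\tau w_{n\tau}(a)Z^\top\}$. Uniformly in $\tau\in\mathcal T$ and in nonrandom $a,b$ with $|a|\le C$ and $|b-\beta_\tau|\le\delta$,*

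$$S_{B\tau}(a,b)=\operatorname{av}_B\{w_{n\tau}(a)e_\tau\}-D_{B\tau}(a)(b-\beta_\tau)+\tilde O(\delta k^{-1/2}), \tag{8}$$

$$S_\tau(a,\beta_\tau)=\mathbb P_n\{w_{n\tau}(a)e_\tau\}+\tilde O\{(nk)^{-1/2}\}. \tag{9}$$

**Proof.** Fix a cyclic shift. Put $\vartheta=b-\beta_\tau$ and $\Delta(x)=m_\tau(x)-\tilde m$. By Lemma A.1, $\Delta$ is $\tilde O(\delta)$ on the $L$-cell of $B$, and $\tilde\beta-\beta_\tau=\tilde O(\delta)$. For an observation outside fold 1, with the pilot held fixed, (H5) gives

$$\begin{aligned}E(\tau-\mathbf 1\{R\le0\}|W)&=f_\tau\{\Delta(X)+Z^\top(\beta_\tau-\tilde\beta)\}+\tilde O(\delta^2),\\ E\{K_l(R)|W\}&=f_\tau+\tilde O(k^{-l}),\qquad E\{K_l(R)^2|W\}\le Ck^l\qquad(1\le l\le L).\end{aligned} \tag{10}$$

Bernstein's inequality then yields $\hat f_A=E_Af_\tau+\tilde O(k^{-1/2})$.

We now condition on the labels and on folds 1 and 2 of all blocks, on the event that these bounds hold. Quantities fixed by this conditioning are called deterministic.

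*Step 1: conditional means.* Choose a point $x_A$ in the cell of each leaf, and write $\Delta$ also for the vector $(\Delta(x_A))_A$. Define

$$g^a_{lA}=E_A\{a(K_l-K_{l-1})(R)\},\qquad \Gamma^a=\sum_{l=1}^L\operatorname{diag}(g_l^a)\Pi_l,\qquad \Lambda^a=\operatorname{diag}\{E_A(af_\tau)\}.$$

By (10),

$$g^a_{1A}=E_A(af_\tau)+\tilde O(k^{-1}),\qquad g^a_{lA}=\tilde O(k^{1-l}),\qquad \sum_lg^a_{lA}=E_A(af_\tau)+\tilde O(\delta).$$

Each $\Pi_l$ is a contraction on $\ell^2$ and on $\ell^\infty$, and $\Pi_1=I$. By (H2), $|\Pi_l\Delta-\Delta|_\infty\le Ck^{l-2L}$. Hence, in both operator norms,

$$\|\Gamma^a-\Lambda^a\|=\tilde O(k^{-1}),$$

while

$$|(\Gamma^a-\Lambda^a)\Delta|_\infty=\tilde O\Big(\delta^2+\sum_lk^{1-l}k^{l-2L}\Big)=\tilde O(\kappa).$$

Also $|\Delta(X)-\Delta(x_A)|\le C\kappa$ on the cell of $A$. With $z^a_A=E_A(af_\tau Z^\top)\vartheta$, equations (2) and (10) therefore give

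$$\big(E_A\{a\,\xi(b,v)\}\big)_A=-\Gamma^a(v-\Delta)-z^a+\tilde O(\kappa). \tag{11}$$

The error is entrywise, is deterministic, and does not depend on $v$.

*Step 2: the mean of the recursion.* Let $\hat\Lambda=\operatorname{diag}(\hat f_A)$ and $M=I-\hat\Lambda^{-1}\Gamma^1$. Then $\|M\|=\tilde O(k^{-1/2})$ in both norms. By (11), recursion (3) reads

$$v^{(j)}-\Delta=M(v^{(j-1)}-\Delta)-\hat\Lambda^{-1}z^1+\tilde O(\kappa)+\zeta^{(j)},$$

where $\zeta_A^{(j)}=\hat f_A^{-1}(\operatorname{av}_{A,j}-E_A)\xi(b,v^{(j-1)})$ is centred given the earlier folds. Let $\bar v^{(j)}=Ev^{(j)}$. Then $|\bar v^{(j)}|_\infty=\tilde O(\delta)$ and

$$v^{(j)}-\bar v^{(j)}=\sum_{t=3}^jM^{j-t}\zeta^{(t)}. \tag{12}$$

There are $2L$ steps, and $|M^{2L}\Delta|_\infty=\tilde O(\delta^2)$. Thus

$$\bar v^{(J-1)}-\Delta=-(\Lambda^1)^{-1}z^1+\tilde O(\kappa+k^{-1/2}|\vartheta|).$$

Inserting this in (11) gives

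$$E(\text{output})=-D_{B\tau}(a)\vartheta+\tilde O(\kappa+k^{-1/2}|\vartheta|). \tag{13}$$

*Step 3: fluctuations.* We show by induction on $j$ that

$$|\Pi_lv^{(j)}|_\infty=\tilde O(k^{-l}),\qquad 1\le l\le L. \tag{14}$$

This is trivial for $j=2$. Suppose it holds for $j-1$, and condition on the folds before $j$. For $i$ in fold $j$, every term of $\xi_i-e_{\tau i}$ is bounded by a power of $\log n$. The difference of indicators and the term containing $Z_i$ have second moment $\tilde O(\delta)$. The $l$th term of the sum in (2) has second moment $\tilde O(k^lk^{-2l})$. Hence

$$|\xi_i-e_{\tau i}|=\tilde O(1),\qquad E_A(\xi-e_\tau)^2=\tilde O(k^{-1}). \tag{15}$$

Hoeffding's inequality now gives, for each deterministic $y\in\mathbb R^N$,

$$y^\top\zeta^{(j)}=\tilde O(|y|_2/k). \tag{16}$$

An $l$-block has $k^{2l-2}$ leaves, so the rows of $\Pi_lM^{j-t}$ have Euclidean norm at most $k^{1-l}$. Equations (12) and (16), with $\delta\le k^{-l}$, prove (14) for $j$. In particular, (15) also holds in fold $J$.

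*Step 4: linearization.* Let $y=(1/N,\dots,1/N)^\top$, so that $|y|_2/k=\delta$. By (11) and (12), the output minus its mean equals

$$N^{-1}\sum_A(\operatorname{av}_{A,J}-E_A)(a\xi)-\sum_{t=3}^{J-1}y^\top\Gamma^aM^{J-1-t}\zeta^{(t)}.$$

By (16), the second sum is $y^\top\Lambda^a\zeta^{(J-1)}+\tilde O(\delta k^{-1/2})$. The two remaining terms are centred averages of $\delta^{-2}$ observations. By (15) and Bernstein's inequality, replacing $\xi$ by $e_\tau$ and $\hat f_A$ by $E_Af_\tau$ in them costs $\tilde O(\delta k^{-1/2}+\delta^2)$. Therefore

$$\text{output}-E(\text{output})=\operatorname{av}_{B,J}(ae_\tau)-\operatorname{av}_{B,J-1}\Big\{\frac{E_n(af_\tau)}{E_nf_\tau}e_\tau\Big\}+V_B, \tag{17}$$

with $V_B=\tilde O(\delta k^{-1/2})$. Each fold plays each role once, so averaging (13) and (17) over the shifts gives (8).

Now take $\vartheta=0$. For a fixed shift, the $V_B$ are conditionally independent and centred. They are bounded by a power of $n$, since (3) has a fixed number of steps. By (F), their average is $\tilde O\{(nk)^{-1/2}\}$. By (13), the means of the outputs are $\tilde O(\kappa)$.

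Finally, the variables $w_{n\tau}(a)e_\tau$ are bounded and centred given the labels. Restoring the $O(n/k)$ discarded ones and renormalizing changes their average by $\tilde O\{(nk)^{-1/2}\}$. This proves (9). ∎

Let $\mathcal H=\{g\in L^2:E(g|W)=0\}$, and let $\mathcal G$ be the orthogonal complement of $\mathcal N$ in $\mathcal H$. Viewing $g$ as a function of $(U,W)$, put

$$\Phi_u=E(ge_u|W)=-\int_0^ug(s,W)\,ds.$$

The map $g\mapsto\Phi$ is an isometry from $\mathcal H$ onto the Sobolev space $H_0^1([0,1];L^2(W))$ with squared norm $E\int\dot\Phi_u^2\,du$. Call $g$ *elementary* if $\Phi_u=f_u\eta_u+\sigma_u$, with finite sums

$$\eta_u=\sum_j\psi_j(u)\{\dot m_j(X)+Z^\top b_j\},\qquad \sigma_u=\sum_j\tilde\psi_j(u)\tilde a_j(W).$$

Here $\psi_j\in C_c^\infty(u_0,u_1)$ and $\tilde\psi_j\in C_c^\infty((0,1)\setminus\mathcal T)$. The symbols $\dot m_j$ denote bounded Lipschitz functions, and the $\tilde a_j$ are bounded.

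**Lemma A.3.** *Under (H3)–(H5), the elementary functions form a dense linear subspace of $\mathcal G$.*

**Proof.** The space $\mathcal V=\{m(X)+Z^\top b:m\in L^2(X),\ b\in\mathbb R^p\}$ is closed in $L^2(W)$. The constraints defining $\mathcal N$ say that $wf_t\perp\mathcal V$, and $E(gwe_t)=E(w\Phi_t)$. Thus $g\in\mathcal G$ if and only if $\Phi_t/f_t\in\mathcal V$ for all $t\in\mathcal T$. In particular, elementary functions belong to $\mathcal G$.

Conversely, let $g\in\mathcal G$. On $[u_0,u_1]$, both $f_u$ and $1/f_u$ are bounded and Lipschitz in $u$, uniformly in $W$. Multiplication by either is therefore continuous on $H^1$. Take $\psi\in C_c^\infty(u_0,u_1)$ equal to one on $\mathcal T$, and let $\eta_u$ be $\psi(u)$ times the projection of $\Phi_u/f_u$ on $\mathcal V$. Then $\eta\in H_0^1([u_0,u_1];\mathcal V)$.

The function $\sigma=\Phi-f\eta$ vanishes on $\mathcal T$, and so does its derivative almost everywhere. Hence $\sigma$ is the orthogonal sum of its restrictions to the component intervals of $(0,1)\setminus\mathcal T$. Each restriction lies in $H_0^1$ of its interval.

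In a Hilbert-valued space $H_0^1$, finite sums of smooth compactly supported scalar functions times vectors from a dense subspace are dense. Approximating $\eta$ and $\sigma$ in this way proves the lemma. ∎

Put $\chi_n(a,t)=w_{nt}(a)e_t-D_{nt}(a)\varphi_{nt}$ and $\chi_n=(\chi_n(a_j,t_j))_{j\le q}$. Define

$$\mathcal R_ng=E(g\chi_n^\top)\{E(\chi_n\chi_n^\top)+q^{-1}I\}^{-1}\chi_n.$$

This operator is self-adjoint, and $0\le\mathcal R_n\le I$.

**Lemma A.4.** *Under the conditions of Theorem 1, $\mathcal R_n$ converges strongly on $\mathcal H$ to the projection on $\mathcal N$.*

**Proof.** By (7), $\varphi_{nt}\to\varphi_t$ in $L^2$, and for bounded $a$,

$$\chi_n(a,t)\to\chi(a,t):=w_t(a)e_t-D_t(a)\varphi_t.$$

Every $\chi(a,t)$ lies in $\mathcal N$, and $\chi(w,t)=we_t$ for each generator $we_t$ of $\mathcal N$. The map $\chi$ is linear in $a$ and continuous on $L^2(W)\times\mathcal T$. Since $\mathcal A$ has dense span, the $\chi(a_j,t_j)$ have closed span $\mathcal N$. For $g=\chi(a_j,t_j)$ and $q\ge j$,

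$$\begin{aligned}\|(I-\mathcal R_n)g\|_2^2&\le\langle g,(I-\mathcal R_n)g\rangle=\min_{y\in\mathbb R^q}\{\|g-y^\top\chi_n\|_2^2+|y|^2/q\}\\&\le\|g-\chi_n(a_j,t_j)\|_2^2+1/q\to0.\end{aligned}$$

Thus $\mathcal R_ng\to g$ on $\mathcal N$.

Now let $g$ be elementary, and form $g_n$ by replacing each $\dot m_j$ by $E_n\dot m_j$. Then $g_n\to g$ by (7). Each coordinate of $\chi_n$ has the form $we_t$ with $t\in\mathcal T$, $E_n(wf_t)=0$ and $E(wf_tZ)=0$. It is therefore orthogonal to $g_n$. Hence $\|\mathcal R_ng\|_2\le\|g-g_n\|_2\to0$. By Lemma A.3, $\mathcal R_n\to0$ on $\mathcal G$. ∎

**Proof of Theorem 1.** Apply (8) at $b=\beta_\tau$ and at the $p$ points obtained by adding $\delta$ to one coordinate. Since $S_{B\tau}$ is affine, its derivative is $-D_{B\tau}(a)+\tilde O(k^{-1/2})$. The mean of the $D_{B\tau}(a)$ is the average, over all but $O(n/k)$ observations, of a bounded function of the label. Hence

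$$\hat D_\tau(a)=D_{n\tau}(a)+\tilde O(k^{-1/2}).$$

Using (9) and $\sum_B\hat\varphi_{B\tau}=0$, we obtain

$$\check\beta_\tau-\beta_\tau=\mathbb P_n\varphi_{n\tau}+\tilde O\{(nk)^{-1/2}\},\qquad G^{-1}\sum_B\hat\chi_B=\mathbb P_n\chi_n+\tilde O\{(nk)^{-1/2}\}.$$

Since $n^{-1/2}=O(\delta/k)$, (8) and affinity also give

$$\hat\varphi_{B\tau}=\operatorname{av}_B\varphi_{n\tau}+\tilde O(\delta k^{-1/2}),\qquad \hat\chi_B=\operatorname{av}_B\chi_n+\tilde O(\delta k^{-1/2}).$$

Let $g,g'$ be any two coordinates of $\varphi_{n\tau}$, $\varphi_{nt}$ or $\chi_n$. Given the labels, the products $T_L(\operatorname{av}_Bg)(\operatorname{av}_Bg')$ are independent and $\tilde O(1)$, with means $\operatorname{av}_BE_n(gg')$. By (F) and Hoeffding's inequality for the labels, their average over $B$ is $E(gg')+\tilde O(1/k)$. All the block covariances in the third stage thus have error $\tilde O(k^{-1/2})$.

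The dimension $q$ and the norms of the ridge inverses are $O(\log n)$. With $\gamma_{n\tau}=(I-\mathcal R_n)\varphi_{n\tau}$, it follows that, simultaneously on $\mathcal T_n$,

$$\sqrt n(\hat\beta_\tau-\beta_\tau)=\sqrt n\,\mathbb P_n\gamma_{n\tau}+\tilde O(k^{-1/2}),\qquad \hat\Sigma(\tau,t)=E(\gamma_{n\tau}\gamma_{nt}^\top)+\tilde O(k^{-1/2}). \tag{18}$$

By Remark 2, rounding to the grid changes $\beta_\tau$ by $O(1/n)$.

The weights multiplying $e_\tau$ in $\varphi_{n\tau}$ are uniformly bounded and Lipschitz in $\tau$. Hence

$$\|\gamma_{n\tau}-\gamma_{nt}\|_2^2\le\|\varphi_{n\tau}-\varphi_{nt}\|_2^2\le C|\tau-t|.$$

By Lemma A.4, $\gamma_{n\tau}\to\varphi^*_\tau$ in $L^2$, and the last display makes the convergence uniform in $\tau$. With (18), this proves asymptotic linearity, convergence of the finite-dimensional laws, and the assertion on $\hat\Sigma$.

It remains to prove tightness. We have $\|\mathcal R_ng\|_\infty\le Cq^2\|g\|_2$, so

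$$\|\gamma_{n\tau}-\gamma_{nt}\|_4^4\le C|\tau-t|+Cq^8|\tau-t|^2.$$

For centred scalar $g$, $E(\sqrt n\,\mathbb P_ng)^4\le3\|g\|_2^4+\|g\|_4^4/n$. Distinct grid points are at least $1/n$ apart, so

$$E|\sqrt n\,\mathbb P_n(\gamma_{n\tau}-\gamma_{nt})|^4\le C|\tau-t|^2,\qquad \tau,t\in\mathcal T_n.$$

We use the $L^4$ chaining inequality (van der Vaart and Wellner, 1996, Theorem 2.2.4) with the metric $|\tau-t|^{1/2}$, whose packing numbers are $O(s^{-2})$. It bounds the $L^4$ norm of the largest increment over $|\tau-t|\le\epsilon^2$ by

$$C\Big(\int_0^xs^{-1/2}\,ds+\epsilon/x\Big)\qquad\text{for every }0<x<1.$$

Taking $x=\epsilon^{1/2}$ gives asymptotic equicontinuity and completes the proof. ∎

**Proof of Theorem 2.** (i) Call a vector $w\in L^2(W)^p$ admissible if $E(wf_\tau|X)=0$ and $E(wf_\tau Z^\top)=I$. For such $w$, the coordinates of $we_\tau-\varphi_\tau$ lie in $\mathcal N$. Hence $\Sigma(\tau,\tau)\preceq\tau(1-\tau)E(ww^\top)$.

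The vector $w^\circ=\{E(f_\tau^2Z^\circ Z^{\circ\top})\}^{-1}f_\tau Z^\circ$ is admissible and gives $V_\tau$. Every admissible $w$ satisfies $E\{(w-w^\circ)w^{\circ\top}\}=0$, so $E(ww^\top)\succeq E(w^\circ w^{\circ\top})$.

The definition of $\mathbf A_\tau$ gives $E(f_\tau\mathbf A_\tau Z^{*\top}|X)=E(f_\tau Z|X)(1,0^\top)$. Therefore $\mathbf M_\tau^{-1}(Z-\mathbf A_\tau)$ is admissible, which proves the second relation.

If each $f_t/f_\tau$ is nonrandom, then $E(w^\circ w)=0$ for every generator $we_t$ of $\mathcal N$. In that case $\varphi_\tau^*=w^\circ e_\tau$.

(ii) For elementary $g$ and small $\theta$, keep the law of $W$ and give $Y$ the conditional quantile function

$$Q_u^\theta=Q_v+\theta\eta_v,\qquad v=u+\theta\sigma_u.$$

This function is strictly increasing and equals $Q_\tau+\theta\eta_\tau$ on $\mathcal T$. Since $\alpha\le1$, the $\dot m_j$ are $\alpha$-Hölder. The new law thus satisfies (1) and (H1)–(H5), with other constants and a slightly smaller interval $[u_0,u_1]$. Its slope is $\beta_\tau+\theta\sum_j\psi_j(\tau)b_j$.

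The map $\Psi_\theta(u)=F(Q_u^\theta|W)$ is an increasing bijection of $(0,1)$, with

$$\Psi_\theta'(u)=(1+\theta\dot\sigma_u)\,f(Q_v+\theta\eta_v|W)\,(f_v^{-1}+\theta\dot\eta_v).$$

The product of the last two factors is read as one when $v\notin(u_0,u_1)$. By (H5), $(\Psi_\theta'-1)/\theta$ is bounded. It converges in measure to $\partial_u(\sigma_u+f_u\eta_u)=-g$. Here we use two facts: Lipschitz functions are differentiable almost everywhere, and convergence in measure is preserved by changes of variable tending to the identity in $C^1$.

The likelihood ratio is $1/\Psi_\theta'\{\Psi_\theta^{-1}(U)\}$. By bounded convergence, the submodel is differentiable in quadratic mean with score $g$. Moreover,

$$E(\varphi_\tau^*g)=E(\varphi_\tau g)=D_\tau(Z)^{-1}E\{w_\tau(Z)f_\tau\eta_\tau\}=\sum_j\psi_j(\tau)b_j.$$

Thus $\varphi_\tau^*$ represents the derivative of $\beta_\tau$. By Lemma A.3 it lies in the closure of this linear space of scores, so it is the efficient influence function.

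For a linear space of scores, an estimator that is asymptotically linear in the efficient influence function is regular, and every regular limit law is a convolution of its Gaussian limit (van der Vaart, 1998, Lemma 25.23 and Theorem 25.20). This proves (ii). ∎

**Proof of Theorem 3.** Let $Y_i^*$ be defined as $\tilde Y_i$, with $Q_u(W_i)$ in place of $\tilde Q_{iu}$. By (H4), $u\mapsto\rho_u(Y-Q_u)$ is Lipschitz on $\mathcal T$, with derivative $Y-Q_u-e_u\dot Q_u$ almost everywhere. Integration by parts gives

$$Y_i^*=\int\omega_n(u)m_u(X_i)\,du+Z_i^\top\int\omega_n(u)\beta_u\,du+\varepsilon_{ni},\qquad \varepsilon_{ni}=\int\omega_n(u)e_{ui}\dot Q_u(W_i)\,du. \tag{19}$$

The $\varepsilon_{ni}$ are uniformly bounded and centred given $W_i$.

Lemma A.1 and a union bound show that all fitted quantile functions have error $\tilde O(\delta_0)$, uniformly in $u$ and on the relevant cells. Condition on the labels, on one half of every block, and on the covariates in the other halves. In those other halves, the differences $\tilde Y_i-Y_i^*$ are independent and bounded by $\tilde O(n^\mu\delta_0)$. Their means are

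$$\int\omega_n'(u)\int_{Q_u(W_i)}^{\tilde Q_{iu}}\{F(y|W_i)-u\}\,dy\,du=\tilde O(n^\mu\delta_0^2),$$

where only the upper bound on $f$ is used. Exchanging the halves and adding, we get

$$n^{-1/2}\sum_iZ_i^c(\tilde Y_i-Y_i^*)=\tilde O(n^{1/2+\mu}\delta_0^2+n^\mu\delta_0)=o_p(1)$$

by the upper bound on $\mu$.

The $Z_i^c$ sum to zero in each leaf. Within a leaf, the first term of (19) varies by $O(h_1^\alpha)=o(n^{-1/2})$. By (H6), $\int\omega_n\beta_u\,du-\beta_\tau=O(n^{-\mu r})=o(n^{-1/2})$.

Given the labels, the matrix $\hat\Omega=n^{-1}\sum_iZ_i^cZ_i^{c\top}$ has mean at least $cI$, and its entries have variance $O(T_1/n)$. Hence

$$\sqrt n(\hat\beta_\tau^\sharp-\beta_\tau)=\hat\Omega^{-1}n^{-1/2}\sum_iZ_i^c\varepsilon_{ni}+o_p(1)=O_p(1).$$

All bounds so far depend only on the constants in the conditions.

Now fix the law and suppose that $\dot Q_\tau$ exists. Then $\int\omega_n\dot Q_u\,du=-\int\omega_n'(u)(Q_u-Q_\tau)\,du\to\dot Q_\tau$. If $U\ne\tau$, then eventually $e_u=e_\tau+u-\tau$ on the support of $\omega_n$. By bounded convergence, $\varepsilon_n\to\dot Q_\tau e_\tau$ in $L^2$.

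By (7) and $T_1\to\infty$, we have $n^{-1}\sum_i|Z_i^c-\tilde Z_i|^2\to0$ in mean. So $\hat\Omega\to\Omega$ in probability. A variance calculation given the covariates replaces $n^{-1/2}\sum_iZ_i^c\varepsilon_{ni}$ by $\sqrt n\,\mathbb P_n(\tilde Z\dot Q_\tau e_\tau)+o_p(1)$. The central limit theorem gives the stated limit.

Finally, $Q_u(W)$ is Lipschitz in $u$, so Fubini's theorem gives the assertion for almost every $\tau$. If the density is continuous at the quantile, then $\dot Q_\tau=1/f_\tau$. ∎

**Proof of Theorem 4.** Let $X$ be uniform on $S_{\mathcal F}=\{0,1\}^{\mathbb N}$. Put $d(x,x')=2^{-j/\nu}$, where $j$ is the first index at which $x$ and $x'$ differ. Then (H1) holds. For $N$ a power of two, the space splits into $N$ cylinders of equal probability, at mutual distance at least $N^{-1/\nu}$. A function that is constant on them, with oscillation $O(N^{-\alpha/\nu})$, satisfies (H2).

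In each case we give two mixtures of admissible laws. Their total variation distance tends to zero, and their slopes at $\tau$ differ by an amount of larger order than $n^{-1/2}$. A uniformly root-$n$ consistent estimator would distinguish them, which is impossible.

(i) Choose $\max\{1/4,2\alpha/(2\alpha+\nu)\}<s<1/2$, and $N$ such that $\epsilon=N^{-\alpha/\nu}\asymp n^{-s}$. Attach independent uniform signs $\lambda$ to the cylinders. Let $Z\in\{-1,1\}$ have conditional mean $\lambda/2$. Given the signs and $W$, let $Y$ be $N(0,1)$ in the first mixture and $N(\epsilon(\lambda-Z/2),1)$ in the second. Conditions (H1)–(H6) hold, and the slopes are $0$ and $-\epsilon/2$.

The covariates have the same law in both mixtures. Given the covariates, the cylinders are independent.

In a cylinder with one observation, $E(\lambda|Z)=Z/2$. The mean $\theta=\epsilon(\lambda-Z/2)$ is then conditionally centred. With $\theta'$ an independent copy, the chi-squared divergence from $N(0,1)$ is $Ee^{\theta\theta'}-1=O(\epsilon^4)$, and this bounds the Kullback–Leibler divergence.

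In a cylinder with $t\ge2$ observations, convexity bounds the Kullback–Leibler divergence by $Ct\epsilon^2$. The expected number of observations in such cylinders is at most $n^2/N$. The total divergence is therefore at most

$$C(n\epsilon^4+n^2\epsilon^{2+\nu/\alpha})\to0.$$

(ii) Choose $\alpha/(2\alpha+\nu)<s<1/(2r)$, and put $\epsilon=n^{-s}$ and $N\asymp n^{\nu/(2\alpha+\nu)}$. Let

$$g(u)=(2\pi)^{-1}\epsilon^r\cos\{\pi(u-\tau)/\epsilon\}.$$

Then $|g'|\le1/2$, and $g$ satisfies (H6) with a fixed constant. Take $\psi\in C_c^\infty(0,1)$ equal to one near $\mathcal T$, and a fixed integer $\ell$ to be chosen.

To each cylinder attach $\lambda=j\epsilon$ with $0\le j\le\ell$. In that cylinder, let $V$ have distribution function $v-\lambda\psi(v)$ on $[0,1]$. Let $Z$ be an independent Bernoulli$(1/2)$ variable, and put $Y=V+Zg(V)$. For large $n$ and $u\in\mathcal T$,

$$Q_u(W)=u+\lambda+Z(-1)^jg(u).$$

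If all the $j$ have the same parity, then (1), (H1)–(H4) and (H6) hold, because $\ell\epsilon=o(N^{-\alpha/\nu})$.

Draw the $j$ independently with probabilities $2^{1-\ell}\binom\ell j$, on the even integers in one mixture and on the odd integers in the other. The slopes at $\tau$ differ by $\epsilon^r/\pi$, which is of larger order than $n^{-1/2}$. The two laws of $\lambda$ have the same moments of order less than $\ell$.

The map from $(V,Z)$ to $Y$ is the same in both mixtures, so it suffices to compare the laws of the $V_i$ given the $X_i$. In a cylinder with $t$ observations, the mixture density is $E\prod_{i\le t}\{1-\lambda\psi'(v_i)\}$. Products of $\psi'(v_i)$ over distinct index sets are orthogonal in $L^2[0,1]^t$. When $t\epsilon^2\le1$, the squared $L^2$ distance between the two densities is thus at most

$$\sum_{i\ge\ell}\binom ti(C\ell^2\epsilon^2)^i\le C_\ell(t\epsilon^2)^\ell.$$

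With probability tending to one, every cylinder has $t\le2n/N$. Then $t\epsilon^2\le n^{-c}$ for some $c>0$ not depending on $\ell$. The total variation distance is at most $C_\ell Nn^{-c\ell/2}+o(1)$, which tends to zero for $\ell$ large enough. ∎
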